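\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A direct proof of the degree of stability theorems for SISO strictly
negative imaginary state feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of two theorems of Dannatt
and Petersen on the degree of stability achieved by a Lyapunov equation method
for strictly negative imaginary state feedback. The theorems concern SISO
plants with $C_1B_2\neq0$, $C_1B_1>0$ and at most one unstable zero. The method
shifts the zeros to the right by the required degree of stability. While
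exactly one shifted zero is unstable, we show that the method is feasible if
and only if a number independent of the shift is positive. The closed-loop
transfer function is then the sum of a first order lag and a second order lag,
so it is strictly negative imaginary by inspection. The proof uses no Riccati
equation and no earlier synthesis theorem. It also removes the assumptions of
controllability and distinct eigenvalues.
\end{abstract}

\section{Introduction}
Negative imaginary (NI) systems arise as models of flexible structures whose
force actuators and position sensors are collocated \cite{LP08,PL10}. Subject
to gain conditions, the positive feedback interconnection of an NI system and a
strictly negative imaginary (SNI) system is stable. One can therefore obtain
robustness to unmodelled flexible modes by choosing a state feedback $u=Kx$
which makes the nominal closed loop SNI. To damp vibrations quickly, one also
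wants the closed-loop eigenvalues to lie at least a given distance $\epsilon$
to the left of the imaginary axis.

Mabrok, Kallapur, Petersen and Lanzon \cite{MKPL12} computed an NI state
feedback from a Schur decomposition and two Lyapunov equations. Their closed
loop has an eigenvalue at the origin, which is moved in \cite{MKPL15} by
designing for $A+\epsilon I$ in place of the plant matrix $A$. The papers
\cite{DP18,DPL20} proved that, for SISO plants, this gives an NI, and in fact
SNI, closed loop whenever the difference $T-S$ of the two Lyapunov solutions is
positive definite.

Dannatt and Petersen \cite{DP23} then asked how large $\epsilon$ can be. For
plants with at most one unstable zero, their two main theorems give ranges of
$\epsilon$ determined by the zeros. The proof starts from a lemma on perturbed
eigenvalues, whose own proof is deferred to another publication. It shows by
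contradiction that $T-S$ cannot vanish, using an eigenvector expansion in one
case and controllability in the other. The SNI property is then taken from
\cite{DPL20}, where it rests on a Riccati equation test for NI systems and a
lemma on shifted NI systems. The later paper \cite{DP23b} restates the first
theorem without proof and uses it to obtain the second. We know of no other
proof.

In this paper we prove both theorems from the definitions, under the standing
assumptions $C_1B_2\neq0$ and $C_1B_1>0$ of \cite{DP23}. The main observation
is that the relevant left eigenvector is $v(A+\epsilon I)$, for a row $v$ which
does not depend on $\epsilon$. Two short calculations follow from it. The
first, (\ref{eq:key}), shows that the sign of $T-S$ is constant while exactly
one shifted zero is unstable. The second, (\ref{eq:G}), gives the closed-loop
transfer function. Neither needs controllability or distinct eigenvalues, and
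both remain valid at the upper endpoint of the range of $\epsilon$.

Several ingredients are not new. Testing the Lyapunov equations on a left
eigenvector, and factoring the result, is done in \cite{DP23}. The row $v$ is a
classical left zero direction \cite{MK76}. It is a coordinate of the zero
dynamics in the normal form which \cite{SPV21} uses for a related NI feedback
problem. Moving one eigenvalue by a rank one term is an idea of Brauer
\cite{Bra52}. What we need of these is proved below.

\section{Preliminary Definitions}
All matrices are real, and eigenvalues are listed with algebraic multiplicity.
An eigenvalue or zero is called \emph{unstable} if its real part is positive.

\begin{definition}
A scalar, proper, real rational function $G(s)$ is SNI if it has no pole in
$\re s\geq0$ and $\im G(j\omega)<0$ for all $\omega>0$. A system is SNI if its
transfer function is SNI.
\end{definition}

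This is the scalar form of the usual condition
$j(G(j\omega)-G(j\omega)^*)>0$.

\begin{definition}
A system has degree of stability $\epsilon>0$ if all eigenvalues of its state
matrix lie in $\re s\leq-\epsilon$.
\end{definition}

\section{Strictly Negative Imaginary State Feedback}
This section describes the plant, its zeros, and the design method of
\cite{MKPL15,DPL20}. We take only the formula for the controller from those
papers.

\subsection{Problem Formulation}
The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x,
\end{equation}
where $x\in\mathbb R^n$ and $w,u,z$ are scalars. The feedback $u=Kx$ gives a
closed loop with state matrix $A+B_2K$ and transfer function
\[
G_{cl}(s)=C_1(sI-A-B_2K)^{-1}B_1 .
\]
The following assumptions are in force throughout.

\begin{assumption}\label{A1}
$C_1B_2\neq0$.
\end{assumption}
\begin{assumption}\label{A2}
$R=2r>0$, where $r=C_1B_1$.
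\end{assumption}

\subsection{Preliminary Results}
For $\epsilon\geq0$, put
\begin{align*}
b&=B_2(C_1B_2)^{-1}, & Q&=I-bC_1,\\
A_q&=QA, & A_r&=Q(A+\epsilon I).
\end{align*}
Then $C_1b=1$, $C_1Q=0$, and $Q$ is the identity on $\ker C_1$. In particular,
$A_q$ maps $\ker C_1$ into itself. We call the eigenvalues
$\zeta_1,\dots,\zeta_{n-1}$ of this restriction the \emph{zeros} of the plant,
and number them so that
\[
\gamma_1\leq\gamma_2\leq\cdots,\qquad\text{where }\gamma_i=-\re\zeta_i .
\]
We set $\gamma_i=+\infty$ for $i\geq n$.

\begin{remark}
The $\zeta_i$ are the invariant zeros of $(A,B_2,C_1)$. If this triple is
minimal, they are the zeros of the transfer function from $u$ to $z$. This
explains the name and is not used in the proofs.
\end{remark}

\begin{lemma}\label{lem:spec}
The eigenvalues of $A_r$ are
$0,\zeta_1+\epsilon,\dots,\zeta_{n-1}+\epsilon$.
\end{lemma}
\begin{proof}
On the hyperplane $\ker C_1$ we have $A_r=A_q+\epsilon I$. Since $C_1A_r=0$,
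the map induced on $\mathbb R^n/\ker C_1$ is zero.
\end{proof}

\subsection{Negative Imaginary State Feedback}
Choose an orthogonal matrix $U=[\,U_1\;\;U_2\,]$ giving a real Schur
decomposition
\begin{equation}\label{eq:schur}
U^TA_rU=\begin{bmatrix}\tilde A_{11}&\tilde A_{12}\\
0&\tilde A_{22}\end{bmatrix},
\end{equation}
in which $\tilde A_{22}$ carries exactly the unstable eigenvalues of $A_r$. Put
$\tilde B_{22}=U_2^TB_1$ and $\tilde C_{22}=U_2^T(b-B_1R^{-1})$. Since
$-\tilde A_{22}$ is Hurwitz, the equations
\begin{align}
\tilde A_{22}T+T\tilde A_{22}^T&=\tilde C_{22}R\tilde C_{22}^T,\label{eq:T}\\
\tilde A_{22}S+S\tilde A_{22}^T&=\tilde B_{22}R^{-1}\tilde B_{22}^T\label{eq:S}
\end{align}
have unique solutions, and $T,S\geq0$. We say that the design is
\emph{feasible at $\epsilon$} if $T-S>0$. This is the hypothesis of the
synthesis theorem of \cite{DPL20}, as stated in \cite{DP23}. The controller is
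then
\begin{equation}\label{eq:K}
K=(C_1B_2)^{-1}\big((B_1-Rb)^TP-C_1(A+\epsilon I)\big),
\end{equation}
where $P=U_2(T-S)^{-1}U_2^T$. If $A_r$ has no unstable eigenvalue, we regard
the design as feasible and take $P=0$, which gives the controller used for that
case in \cite{DP23}. In both cases the matrix $F=A+B_2K+\epsilon I$ satisfies
\begin{equation}\label{eq:F}
F=A_r+b(B_1-Rb)^TP .
\end{equation}

\begin{lemma}\label{lem:none}
If $0<\epsilon\leq\gamma_1$, then the design is feasible at $\epsilon$ and the
closed loop is SNI with degree of stability $\epsilon$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:spec}, $A_r$ has no unstable eigenvalue, so $P=0$ and
$F=A_r$. The eigenvalues of $A+B_2K$ are therefore
$-\epsilon,\zeta_1,\dots,\zeta_{n-1}$, and all lie in $\re s\leq-\epsilon$.
Since $C_1F=0$, we have $\dot z=-\epsilon z+rw$. Thus
$G_{cl}(s)=r/(s+\epsilon)$, which is SNI.
\end{proof}

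\section{The Achievable Degree of Stability}
It remains to treat the range $\gamma_1<\epsilon\leq\gamma_2$, in which $A_r$
has exactly one unstable eigenvalue. The first subsection solves the design
equations in this range. The second deduces the two theorems.

\subsection{Preliminary Results}
Let $\mu$ be a real zero. Take a real left eigenvector for $\mu$ of the
restriction of $A_q$ to $\ker C_1$. Since
$\mathbb R^n=\ker C_1\oplus\mathbb Rb$, it extends to a row $v\neq0$ with
$vb=0$. Then $vQ=v$, so the row $v(A-\mu I)=v(A_q-\mu I)$ vanishes on
$\ker C_1$ and is a multiple of $C_1$. We may therefore define real numbers
$\alpha$ and $\beta$ by
\begin{equation}\label{eq:v}
vA=\mu v-\alpha C_1,\qquad \beta=vB_1 .
\end{equation}
None of $v,\alpha,\beta$ depends on $\epsilon$. Now put $m=\mu+\epsilon$ and
\begin{equation}\label{eq:y}
y=v(A+\epsilon I)=mv-\alpha C_1 .
\end{equation}
The second expression gives $yQ=mv$, so $y\neq0$ when $m>0$, and
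\begin{equation}\label{eq:yrel}
yA_r=my,\qquad yb=-\alpha,\qquad yB_1=m\beta-r\alpha .
\end{equation}

\begin{lemma}\label{lem:sign}
Let $\mu$ be a real zero, and let $\epsilon\geq0$ satisfy $m=\mu+\epsilon>0$.
If the design is feasible at $\epsilon$, then $\alpha\beta>0$. Conversely, if
$\alpha\beta>0$ and $\tilde A_{22}$ is $1\times1$, then the design is feasible
at $\epsilon$ and $P=y^Ty/(\alpha\beta)$.
\end{lemma}
\begin{proof}
Write $yU=[\,y_1\;\;y_2\,]$. By (\ref{eq:schur}) and (\ref{eq:yrel}),
$y_1\tilde A_{11}=my_1$, which forces $y_1=0$ because $m>0$. Hence
$y=y_2U_2^T$ with $y_2\neq0$, and $y_2\tilde A_{22}=my_2$. Subtract
(\ref{eq:S}) from (\ref{eq:T}), and multiply by $y_2$ on the left and $y_2^T$
on the right. Using $R=2r$ and (\ref{eq:yrel}), we obtain
\begin{align*}
2m\,y_2(T-S)y_2^T&=R(yb-yB_1/R)^2-(yB_1)^2/R\\
&=2(yb)(r\,yb-yB_1)=2m\alpha\beta .
\end{align*}
That is,
\begin{equation}\label{eq:key}
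y_2(T-S)y_2^T=\alpha\beta .
\end{equation}
This proves the first claim. If $\tilde A_{22}$ is $1\times1$, then
$T-S=\alpha\beta/y_2^2$ and $U_2=y^T/y_2$, which proves the second.
\end{proof}

If $\gamma_1<\gamma_2$, then $\zeta_1$ is real, since nonreal zeros occur in
conjugate pairs. So we may take $\mu=\zeta_1$.

\begin{lemma}\label{lem:one}
Let $\epsilon>0$ satisfy $\gamma_1<\epsilon\leq\gamma_2$, and suppose that
$\alpha\beta>0$ for $\mu=\zeta_1$. Then the design is feasible at $\epsilon$
and the closed loop is SNI with degree of stability $\epsilon$.
\end{lemma}
\begin{proof}
Scale $v$ so that $\alpha=1$. Then $\beta>0$, and we put $\kappa=r/\beta>0$. By
Lemma~\ref{lem:spec}, $m$ is the only unstable eigenvalue of $A_r$. By
Lemma~\ref{lem:sign}, the design is feasible and $P=y^Ty/\beta$. From
(\ref{eq:yrel}),
\[
yB_1=\beta(m-\kappa),\qquad y(B_1-Rb)=\beta(m+\kappa).
\]
Thus (\ref{eq:F}) becomes $F=A_r+(m+\kappa)by$. Since $yb=-1$, $C_1b=1$ and
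$C_1A_r=0$, it follows that
\begin{equation}\label{eq:rows}
yF=-\kappa y,\qquad C_1F=(m+\kappa)y .
\end{equation}

The matrices $A_r$ and $F$ leave $\ker y$ invariant and agree on it. On
$\mathbb R^n/\ker y$ they act as $m$ and $-\kappa$ respectively. By
Lemma~\ref{lem:spec}, the eigenvalues of $A+B_2K=F-\epsilon I$ are therefore
\begin{equation}\label{eq:poles}
-\epsilon,\quad-\epsilon-\kappa,\quad\zeta_2,\dots,\zeta_{n-1}.
\end{equation}
All lie in $\re s\leq-\epsilon$, because $\epsilon\leq\gamma_2$.

By (\ref{eq:rows}), the closed-loop signals $\eta=yx$ and $z=C_1x$ obey
\begin{align*}
\dot\eta&=-(\epsilon+\kappa)\eta+\beta(m-\kappa)w,\\
\dot z&=-\epsilon z+(m+\kappa)\eta+rw .
\end{align*}
Eliminating $\eta$ and using $\beta\kappa=r$ gives
\begin{equation}\label{eq:G}
G_{cl}(s)=\frac{r}{s+\epsilon+\kappa}
+\frac{\beta m^2}{(s+\epsilon)(s+\epsilon+\kappa)} .
\end{equation}
At $s=j\omega$ with $\omega>0$, each linear factor in the denominators has
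argument in $(0,\pi/2)$. Both numerators are positive, so both terms have
negative imaginary part. The poles are negative, and hence $G_{cl}$ is SNI.
\end{proof}

\subsection{Main results}
We divide the results into the same two cases as \cite[Section~IV-B]{DP23}.
By Lemma~\ref{lem:spec} with $\epsilon=0$, the eigenvalues of $A_q$ are
$0,\zeta_1,\dots,\zeta_{n-1}$. In \cite{DP23} they are denoted
$\lambda_1,\dots,\lambda_n$, in order of increasing real part.

\medskip
\emph{Case 1:} One zero is unstable and the others have negative real part.
That is, $\gamma_1<0<\gamma_2$. The bound $-\re\lambda_{n-2}$ of \cite{DP23} is
our $\gamma_2$.

\begin{theorem}\label{thm:1}
Let the SISO plant (\ref{eq:plant}) satisfy Assumptions \ref{A1} and \ref{A2},
with $\gamma_1<0<\gamma_2$. Suppose that the design is feasible at some
$\epsilon_0\geq0$. Then, for every real $\epsilon$ with
$0<\epsilon\leq\gamma_2$, the design is feasible and the controller
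(\ref{eq:K}) makes the closed loop SNI with degree of stability $\epsilon$.
\end{theorem}

\emph{Case 2:} No zero is unstable. That is, $\gamma_1\geq0$. The paper
\cite{DP23} assumes $\gamma_1>0$, and its bounds $-\re\lambda_{n-1}$ and
$-\re\lambda_{n-2}$ are our $\gamma_1$ and $\gamma_2$.

\begin{theorem}\label{thm:2}
Let the SISO plant (\ref{eq:plant}) satisfy Assumptions \ref{A1} and \ref{A2},
with $\gamma_1\geq0$. Then, for every real $\epsilon$ with
$0<\epsilon\leq\gamma_1$, the design is feasible and the controller
(\ref{eq:K}) makes the closed loop SNI with degree of stability $\epsilon$. If
the design is also feasible at some $\epsilon_0>\gamma_1$, then the same holds
for every real $\epsilon$ with $0<\epsilon\leq\gamma_2$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:1} and \ref{thm:2}]
Lemma~\ref{lem:none} covers $0<\epsilon\leq\gamma_1$. In the remaining claims,
$\gamma_1<\epsilon\leq\gamma_2$ and the design is feasible at some
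$\epsilon_0>\gamma_1$. Then $\mu=\zeta_1$ is real and $\mu+\epsilon_0>0$.
Lemma~\ref{lem:sign}, applied at $\epsilon_0$, gives $\alpha\beta>0$.
Lemma~\ref{lem:one}, applied at $\epsilon$, completes the proof.
\end{proof}

\begin{remark}
These statements contain the two main theorems of \cite{DP23}. Those theorems
also assume that $(A,B_2)$ is controllable and that $A_q$ has distinct
eigenvalues, and they omit the upper endpoints. The proof of the first takes
$\epsilon_0=0$, whereas any $\epsilon_0\geq0$ is allowed here. The last
interval in the statement of the second is misprinted, with both endpoints
equal to $-\re\lambda_{n-2}$. Its proof claims the range
$0<\epsilon<-\re\lambda_{n-2}$, which Theorem~\ref{thm:2} covers.
\end{remark}

\section{Illustrative example}
We apply the formulas to the plant studied numerically in \cite{DP23}:
\[
A=\begin{bmatrix}-1&0&-1\\1&0&-1\\-1&2&1\end{bmatrix},\quad
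B_1=\begin{bmatrix}1\\1\\1\end{bmatrix},\quad
B_2=\begin{bmatrix}0\\1\\1\end{bmatrix},
\]
with $C_1=[\,1\;\;1\;\;0\,]$. Here $b=B_2$, $r=2$, and the zeros are the roots
$1\pm\sqrt7$ of $\mu^2-2\mu-6$. For either zero, (\ref{eq:v}) holds with
\[
v=[\,\mu-2\;\;\;1\;\;{-1}\,],\qquad\alpha=\mu+2,\qquad\beta=\mu-2 .
\]
For $\mu=1+\sqrt7$ we get $\alpha\beta=4+2\sqrt7>0$. By Lemma~\ref{lem:one},
the closed loop is SNI with degree of stability $\epsilon$ whenever
$0<\epsilon\leq\sqrt7-1\approx1.6458$. By (\ref{eq:poles}), its eigenvalues are
\[
-\epsilon,\qquad-\epsilon-\tfrac13(10+4\sqrt7),\qquad1-\sqrt7 .
\]
For $\mu=1-\sqrt7$ we get $\alpha\beta=4-2\sqrt7<0$. By Lemma~\ref{lem:sign},
the design is infeasible for every $\epsilon>\sqrt7-1$. So $\sqrt7-1$ is the
largest degree of stability that this design gives for this plant, and it is
attained.

\begin{remark}\label{rem:two}
With two unstable zeros, feasibility can be lost even though no eigenvalue of
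$A_r$ crosses the imaginary axis. Consider
\begin{gather*}
\dot x_1=x_1-x_3+4w,\qquad\dot x_2=3x_2-x_3+w,\\
\dot x_3=u+w,\qquad z=x_3 .
\end{gather*}
The zeros are $1$ and $3$, and the corresponding rows (\ref{eq:y}) are
$[\,1+\epsilon\;\;\;0\;\;{-1}\,]$ and $[\,0\;\;\;3+\epsilon\;\;{-1}\,]$.
Testing (\ref{eq:T}) and (\ref{eq:S}) on both rows, as in
Lemma~\ref{lem:sign}, shows that $T-S$ is congruent to
\[
\begin{bmatrix}4&t\\t&1\end{bmatrix},\qquad
t=\frac{7+5\epsilon}{4+2\epsilon}.
\]
The design is therefore feasible exactly when $0\leq\epsilon<1$.
\end{remark}

\section{Conclusions}
We have proved the two degree of stability theorems of \cite{DP23} by direct
calculation, for SISO plants with $C_1B_2\neq0$, $C_1B_1>0$ and at most one
unstable zero. While exactly one shifted zero is unstable, the row
$v(A+\epsilon I)$ determines the feasibility of the design, the closed-loop
eigenvalues and the closed-loop transfer function. As in \cite{DP23}, the
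theorems give a guaranteed range of $\epsilon$, and do not assert that every
larger value fails. We have not treated MIMO plants. For several unstable
zeros, Remark~\ref{rem:two} shows that a different statement would be needed.

\end{document}
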